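\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\BIC}{\mathrm{BIC}}

\begin{document}

\title{\bf A Short Proof of Consistency for Banded Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the banded vector autoregressions of Guo, Wang and Yao (2016), and give a short proof that their marginal Bayesian information criterion selects the true bandwidth and that the resulting least squares estimators attain their convergence rates. Innovations with polynomial and with exponential tails are treated by one truncation, over the whole original range of dimensions and for every autoregressive order. No concentration inequality is quoted. Three requirements which the original proof uses without stating them are made explicit, and examples show that none can be omitted.
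\end{abstract}

\section{Introduction}

When many time series are recorded at ordered locations, it is often reasonable to predict each of them from the past of a few neighbours. This leads to vector autoregressions with banded coefficient matrices. For $p$ series of length $n$, Guo, Wang and Yao (2016) proposed to fit such a model row by row and to choose the bandwidth by a marginal Bayesian information criterion. Their main result, Theorem 1, is that this choice is consistent. Its companion, Theorem 2, gives the estimation rates $(p/n)^{1/2}$ in the Frobenius norm and $(n^{-1}\log p)^{1/2}$ in the spectral norm.

The original proofs rest on seven lemmas. Polynomial tails are handled through the functional dependence measure and an inequality of Liu, Xiao and Wu (2013). Exponential tails require a second argument, in which the summands are cut into three pieces and the moving average expansion is cut at a lag of order $\log n$. The residual sums of squares are then compared through partitioned projection matrices, following Wang, Li and Leng (2009).

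In this paper we prove both theorems from three elementary observations. First, the two tail regimes, together with their restrictions on $p$, are instances of one inequality for a concave function, so a single truncation serves both. Second, products of innovations at any given lag fall into at most two groups of independent terms. Their sums therefore obey a bound in expected maximum norm that is free of the lag, and the triangle inequality carries this bound through the entire moving average expansion. Third, one quadratic lower bound on the least squares loss excludes overfitting, excludes underfitting and gives both rates.

Read literally, the conditions printed in the original paper do not imply its Theorem 1. Its proof also uses a margin between the signal and the penalty, non-degeneracy of the stacked lags, and a lower bound on the innovation variances. We state these in Section 3.1 and show in Section 4 that the conclusion fails without any one of them. Nothing else is added. We do not discuss the separate results of that paper on autocovariance estimation.

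Later work on related models has mostly retained the original argument or used other machinery under different assumptions. Hu et al.\ (2022) adapted the original proof to general neighbourhoods, and Gao et al.\ (2019) used partitioned regressions to select the bandwidth of a spatio-temporal model. Zheng and Cheng (2021) obtained estimation bounds by a small-ball method, for sub-Gaussian innovations and a known bandwidth. Halder and Michailidis (2022) applied a Hanson--Wright-type inequality to sub-Weibull innovations with independent components. Mendes and Lopes (2023) allowed serially dependent sub-Weibull innovations, in a narrower range of dimensions.

Our tools are classical, and the contribution lies in their combination. Truncation under a general moment function goes back to Fuk and Nagaev (1971) and Nagaev (1979); Bakhshizadeh, Maleki and de la Pe\~na (2020) also used truncation to unify different tails. Splitting a sum into groups of independent terms is due to Hoeffding (1963); see also Janson (2004). For bounding an expected maximum by exponential moments see Boucheron, Lugosi and Massart (2013, \S2.5), and for comparing the loss with its value at the true parameter see B\"uhlmann and van de Geer (2011, Ch.~6). The expansion in lagged products, a lag-dependent splitting, and the row sum bound for the moving average coefficients already occur in Guo, Wang and Yao (2016). Everything we need is proved below.

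\section{Methodology}

\subsection{The banded model}

We observe $y_1,\ldots,y_n$ from the stationary $p$-dimensional process
\[
y_t=A_1y_{t-1}+\cdots+A_dy_{t-d}+\varepsilon_t,
\]
where the entries $a^{(\ell)}_{ij}$ of each $A_\ell$ vanish for $|i-j|>k_0$. The positive integers $d$ and $k_0$ are fixed, $d$ is known, and $p\ge 2k_0+2$. The dimension, the coefficients and the law of $\varepsilon_t$ may vary with $n$. Put $x_t=(y_{t-1}^\T,\ldots,y_{t-d}^\T)^\T$ and let $\beta_i^\T$ be row $i$ of $(A_1,\ldots,A_d)$, so that
\[
y_{i,t}=x_t^\T\beta_i+\varepsilon_{i,t},\qquad i=1,\ldots,p.
\]
We write $\sigma_i^2=\var(\varepsilon_{i,t})$ and $m=n-d$. Sums over time run from $d+1$ to $n$.

\subsection{Estimating the coefficients and the bandwidth}

Let $V_i(k)\subset\mathbb R^{dp}$ consist of the coefficient vectors that involve only the regressors $y_{j,t-\ell}$ with $|i-j|\le k$, and let $\tau_i(k)$ be its dimension. Thus $\beta_i\in V_i(k_0)$. Define
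\[
Q_i(b)=m^{-1}\sum_t(y_{i,t}-x_t^\T b)^2,\qquad R_i(k)=\min_{b\in V_i(k)}Q_i(b).
\]
Apart from the additive constant $\log m$, the criterion of Guo, Wang and Yao (2016) is
\[
\BIC_i(k)=\log R_i(k)+d\,\tau_i(k)\,\pi_n,\qquad \pi_n=C_n n^{-1}\log(p\vee n),
\]
where $C_n\to\infty$ and $\log 0=-\infty$. For a fixed integer $K\ge k_0$, their selector is
\[
\wh k=\max_{1\le i\le p}\ \mathop{\arg\min}_{1\le k\le K}\BIC_i(k).
\]
Row $i$ of the estimator $(\wh A_1,\ldots,\wh A_d)$ is $\wh\beta_i^\T$, where $\wh\beta_i$ minimizes $Q_i$ over $V_i(\wh k)$. Ties may be broken in any way.

\section{Asymptotic properties}

\subsection{Regularity conditions}

We use $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and for the induced matrix norm; in particular $\|B\|_\infty$ is the largest absolute row sum of a matrix $B$. Its Frobenius norm is $\|B\|_F$ and its largest absolute entry is $\|B\|_{\max}$. Let $\wt A$ be the companion matrix, whose first block row is $(A_1,\ldots,A_d)$ and whose remaining rows form $(I_{(d-1)p},0)$. All constants below are positive and do not depend on $n$ or $p$.

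\medskip\noindent
{\it Condition} 1. For some $\delta<1$ and all $j\ge0$, $\|\wt A^j\|_2\le C\delta^j$.

\medskip\noindent
{\it Condition} 2. The largest coefficient on the edge of the band,
\[
a=\max\{|a^{(\ell)}_{ij}|:|i-j|=k_0,\ 1\le\ell\le d\},
\]
satisfies $a^2\ge M\pi_n$ for a constant $M>2d^2(k_0-1)\kappa_2/\kappa_1$, with $\kappa_1,\kappa_2$ as in Condition 3.

\medskip\noindent
{\it Condition} 3. The eigenvalues of $\var(x_t)$ are at least $\kappa_1$, and $\var(y_{i,t})\le\kappa_2$ for all $i$.

\medskip\noindent
{\it Condition} $3'$. For all $i$, $\sigma_i^2\ge\kappa_3$.

\medskip\noindent
{\it Condition} 4. The vectors $\varepsilon_t$ are independent, identically distributed and centred, and either
\begin{quote}
(i) $\max_iE|\varepsilon_{i,t}|^{2q}\le C$ and $p=O(n^\beta)$, with $q>2$ and $\beta<(q-2)/4$; or

(ii) $\max_iE\exp(\lambda_0|\varepsilon_{i,t}|^{2\alpha})\le C$ and $\log p=o\{n^{\alpha/(2-\alpha)}\}$, with $\alpha\le1$.
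\end{quote}

Condition 1 follows from its original counterpart by submultiplicativity, and Condition 4 is the original one. The components of $\varepsilon_t$ may be dependent. The other conditions differ from the printed ones in three respects.

First, the printed Condition 2 asks every row to have an edge coefficient whose square exceeds $k_0\pi_n$, whereas the original proof takes the squared edge coefficients of some row to be of larger order than the penalty. Our Condition 2 is weaker than the latter requirement. It also follows from the printed one whenever the sequence $C_n$ in the penalty is a sufficiently small multiple of the sequence in that condition. Second, the printed Condition 3 bounds the eigenvalues of $\var(y_t)$. This agrees with ours for $d=1$, and the original reduction of order $d$ to order one needs the bound for $\var(x_t)$. Third, Condition $3'$ is used in Lemma 7 of the original paper, where a uniform bound is divided by $\sigma_i^2$.

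\subsection{Asymptotic theorems}

The following are Theorems 1 and 2 of Guo, Wang and Yao (2016), with their conditions made precise as above. Complete proofs are in the Supplementary Material that follows Section 4.

\begin{theorem}
If Conditions 1--4 and $3'$ hold, then $\pr(\wh k=k_0)\to1$ as $n\to\infty$.
\end{theorem}

\noindent
{\bf Remark 1}. Theorem 1 remains valid when $K$ grows subject to $K=o\{(n/\log p)^{1/2}\}$; see the end of Section A.1.

\begin{theorem}
If Conditions 1--4 hold, then for $\ell=1,\ldots,d$, as $n\to\infty$,
\[
\|\wh A_\ell-A_\ell\|_F=O_P\{(p/n)^{1/2}\},\qquad
\|\wh A_\ell-A_\ell\|_2=O_P\{(n^{-1}\log p)^{1/2}\}.
\]
\end{theorem}

\noindent
{\bf Remark 2}. The proofs use Condition 4 to supply a concave function $g$ for which $E\{\varepsilon_{i,t}^4\exp g(\varepsilon_{i,t}^2)\}$ is bounded and
\[
g\{(2n\log p)^{1/2}\}\ge2\log p .
\]
The choice $g(x)=(q-2)\log(1+x)$ produces the exponent $(q-2)/4$ in (i), and $g(x)=\lambda_0x^\alpha/2$ produces the exponent $\alpha/(2-\alpha)$ in (ii).

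\section{Examples}

Each model in this section satisfies the conditions as originally printed, for large $n$, and lacks just one of the three requirements discussed in Section 3.1. The examples play no part in the proofs, from which we borrow the notation $\Delta$, $s_i$ and $\rho$. Throughout, $K=2$, $C_n=\log\log n$ and $p=4n$, and the series form $n$ independent groups of four consecutive components.

\medskip\noindent
{\it Example} 1 (no margin in Condition 2). Let $d\ge2$ and $y_t=aPy_{t-d}+\varepsilon_t$, where $\varepsilon_t\sim N(0,I_p)$, $a^2=3\pi_n$, and the permutation matrix $P$ exchanges positions 1 and 3, and positions 2 and 4, in each group. Then $k_0=2$ and $\var(x_t)=(1-a^2)^{-1}I_{dp}$. By (\ref{eq:delta}) and (\ref{eq:key}), uniformly in $i$, we have $s_i=1+o_P(1)$ and
\[
R_i(1)\le Q_i(0)=s_i+3\pi_n+o_P(\pi_n),\qquad R_i(2)\ge s_i-\rho=s_i-o_P(\pi_n).
\]
The two penalties differ by at least $d^2\pi_n\ge4\pi_n$, so $\pr(\wh k=1)\to1$. When $\wh k=1$, $\|\wh A_d-A_d\|_2\ge a=(3C_nn^{-1}\log p)^{1/2}$. The conclusions of both theorems fail.

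\medskip\noindent
{\it Example} 2 (singular stacked lags). Within a group let $y_{i,t}=\theta_iy_{i,t-1}+\xi_t$ for $i=1,\ldots,4$, where $\theta_i=i/5$ and the common innovations $\xi_t$ are independent $N(0,1)$. The covariance matrix of the group is the Gram matrix of four linearly independent geometric sequences, so it is positive definite. However, $w_{i,t}=y_{i,t-1}-\theta_iy_{i,t-2}$ equals $\xi_{t-1}$ for every $i$. Fix $k\in\{1,2\}$, choose for each $i$ an index $j$ in its group with $|i-j|=k$, and add $\eta(w_{j,t}-w_{i,t})=0$ to equation $i$. For a small fixed $\eta>0$ the companion matrix of the group has spectral radius below one, so Condition 1 holds. The same process thus has admissible representations of order $d=2$ with $k_0=1$ and with $k_0=2$. No estimator of the bandwidth or of the coefficients is consistent for both.

\medskip\noindent
{\it Example} 3 (vanishing innovation variances). Let $d=k_0=1$ and $A_1=P/2$, where $P$ now exchanges positions 1 and 2, and positions 3 and 4. The components of $\varepsilon_t$ are independent. The first in each group takes the values $\pm1$ with probability $1/(2n)$ each and is otherwise zero, and the rest have density $e^{-|x|}/2$. Then $\var(y_t)$ is diagonal with entries in $[1/2,8/3]$, and Conditions 1--4 hold with $\alpha=1/2$.

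For the first index $i$ of a group, consider the event that $\varepsilon_{i,t}\ne0$ at exactly one time $t\in\{2,\ldots,n\}$, and that $|y_{i+2,t-1}|>(\log n)/2$ for this $t$. By independence and symmetry its probability is at least $\{e^{-1}+o(1)\}n^{-1/2}/2$. Hence it occurs in some group with probability tending to one. In that group $mR_i(k)=1-h_k$, where $h_k$ is the leverage of observation $t$ in the regression with bandwidth parameter $k$. All observations are uniformly $O_P(\log n)$, so (\ref{eq:delta}) gives
\[
h_k=m^{-1}\sum_{|j-i|\le k}y_{j,t-1}^2/\var(y_{j,0})+o_P(n^{-1}).
\]
Therefore $\log\{R_i(1)/R_i(2)\}\ge h_2-h_1\ge3(\log n)^2/(32m)+o_P(n^{-1})$. This dominates the penalty difference, which is at most $2\pi_n$, and so $\pr(\wh k=2)\to1$.

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Sections A.1 and A.2 prove Theorems 1 and 2. They rely on one bound for sample second moments, which is proved in Section A.3.

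\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorem 1}

Let $z_t=(\varepsilon_t^\T,x_t^\T)^\T$. Lemma 2 below states that
\begin{equation}\label{eq:delta}
\Delta:=\Big\|m^{-1}\sum_t\{z_tz_t^\T-E(z_tz_t^\T)\}\Big\|_{\max}=O_P\{(n^{-1}\log p)^{1/2}\}.
\end{equation}
As $\log p=o(n)$ and $C_n\to\infty$, we have $\Delta=o_P(1)$ and $\Delta^2=o_P(\pi_n)$. Put $\tau=(2K+1)d$ and $\wh\kappa=\kappa_1-\tau\Delta$. We work on the event $\wh\kappa\ge\kappa_1/2$, whose probability tends to one.

Let $s_i=m^{-1}\sum_t\varepsilon_{i,t}^2$, and let $c_i$ be the vector $m^{-1}\sum_tx_t\varepsilon_{i,t}$ restricted to the coordinates of $V_i(K)$, of which there are at most $\tau$. Since $Q_i(\beta_i)=s_i$ and $E(x_t\varepsilon_{i,t})=0$,
\[
R_i(k_0)\le s_i,\qquad |s_i-\sigma_i^2|\le\Delta,\qquad \|c_i\|_2^2\le\tau\Delta^2 .
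\]
For $u\in V_i(K)$, Condition 3 gives $m^{-1}\sum_t(x_t^\T u)^2\ge\kappa_1\|u\|_2^2-\Delta\|u\|_1^2\ge\wh\kappa\|u\|_2^2$. Expanding the square in $Q_i$, we obtain
\begin{equation}\label{eq:key}
Q_i(\beta_i+u)\ge s_i+\|u\|_2\big(\wh\kappa\|u\|_2-2\|c_i\|_2\big),\qquad u\in V_i(K),\quad i=1,\ldots,p.
\end{equation}

Consider first overfitting. Whatever the value of $\|u\|_2$, the right-hand side of (\ref{eq:key}) is at least $s_i-\rho$, where $\rho=\tau\Delta^2/\wh\kappa$ is both $o_P(1)$ and $o_P(\pi_n)$. By Condition $3'$, with probability tending to one, for all $i$ and all $k_0<k\le K$,
\[
\log\frac{R_i(k)}{R_i(k_0)}\ge\log\frac{s_i-\rho}{s_i}\ge\log\Big(1-\frac{\rho}{\kappa_3-\Delta}\Big)=o_P(\pi_n).
\]
The penalty at $k$ exceeds that at $k_0$ by at least $\pi_n$, because $p\ge2k_0+2$ implies $\tau_i(k)>\tau_i(k_0)$. Hence $\pr(\wh k>k_0)\to0$.

Next consider underfitting, for which Condition $3'$ is not needed. Let $i$ be a row that attains the maximum $a$ in Condition 2. Since $\|c_i\|_2=o_P(a)$,
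\[
\gamma:=a(\wh\kappa a-2\|c_i\|_2)=\kappa_1a^2\{1+o_P(1)\},
\]
and we may suppose that $\gamma>0$. If $1\le k<k_0$, every vector in $V_i(k)$ lies at distance at least $a$ from $\beta_i$, so $R_i(k)\ge s_i+\gamma$ by (\ref{eq:key}). Also $\gamma\le\kappa_1a^2\le\var(x_t^\T\beta_i)$, whence $s_i+\gamma\le\var(y_{i,t})+\Delta\le\kappa_2+\Delta$. The inequality $\log x\ge1-1/x$ now yields
\[
\log\frac{R_i(k)}{R_i(k_0)}\ge\frac{\gamma}{s_i+\gamma}\ge\frac{\gamma}{\kappa_2+\Delta}\ge\{1+o_P(1)\}\frac{M\kappa_1}{\kappa_2}\,\pi_n .
\]
The penalty saved by using $k$ instead of $k_0$ is at most $2d^2(k_0-1)\pi_n$. By the choice of $M$, with probability tending to one $\BIC_i(k)>\BIC_i(k_0)$ for all $1\le k<k_0$. Thus $\pr(\wh k<k_0)\to0$. \qed

\medskip
For Remark 1, note that $\tau\Delta=o_P(1)$ still holds. For $u\in V_i(k)$ with $k_0\le k\le K$, inequality (\ref{eq:key}) is valid with $\tau_i(k)^{1/2}\Delta$ in place of $\|c_i\|_2$. The underfitting step uses this only for $k=k_0$. In the overfitting step the lower bound becomes $\tau_i(k)\,o_P(\pi_n)$, uniformly in $i$ and $k$, and this suffices because $\tau_i(k)-\tau_i(k_0)\ge\tau_i(k)/\{1+\tau_i(k_0)\}$.

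\section{Proof of Theorem 2}

By the underfitting step we may suppose that $\wh k\ge k_0$ and $\wh\kappa\ge\kappa_1/2$. Then $Q_i(\wh\beta_i)\le s_i$, so (\ref{eq:key}) gives
\[
\|\wh\beta_i-\beta_i\|_2\le4\|c_i\|_2/\kappa_1,\qquad i=1,\ldots,p.
\]
The matrix $\wh A_\ell-A_\ell$ therefore has at most $2K+1$ non-zero diagonals, with entries bounded by $4\tau^{1/2}\Delta/\kappa_1$. Its spectral norm is at most $2K+1$ times this bound, and (\ref{eq:delta}) gives the second rate. Since $\varepsilon_t$ is centred and independent of the past, each coordinate of $c_i$ is an average of $m$ centred, uncorrelated terms with variance at most $\kappa_2^2$. Hence $E\sum_i\|c_i\|_2^2\le p\tau\kappa_2^2/m$, and Markov's inequality gives the first rate. \qed

\section{Two technical lemmas and their proofs}

\begin{lemma}
Let $N\ge3$, $L=\log N$ and $H=(nL)^{1/2}$. Let $g:[0,\infty)\to[0,\infty)$ be concave and non-decreasing with $g(H)\ge L$, and put $\psi(x)=x^2e^{g(x)}$. If $\{Z_t\}$ is a family of at most $n$ independent random vectors in $\mathbb R^N$ with $E\psi(|Z_{t,j}|)\le v$ for all $t$ and $j$, then
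\[
E\Big\|\sum_t(Z_t-EZ_t)\Big\|_\infty\le(2+3v)H .
\]
\end{lemma}

\begin{proof}
Write $Z_t=U_t+W_t$ with $U_{t,j}=Z_{t,j}I(|Z_{t,j}|\le H)$, and put $\lambda=L/H$. By concavity $\lambda x\le g(x)$ on $[0,H]$. Since $e^x\le1+x+x^2e^{|x|}$,
\[
E\exp(\pm\lambda U_{t,j})\le1\pm\lambda EU_{t,j}+\lambda^2v\le\exp(\pm\lambda EU_{t,j}+\lambda^2v).
\]
Let $S=\sum_t(U_t-EU_t)$. Jensen's inequality and independence give
\[
\exp(\lambda E\|S\|_\infty)\le\sum_{j=1}^NE(e^{\lambda S_j}+e^{-\lambda S_j})\le2Ne^{n\lambda^2v}\le e^{(2+v)L},
\]
so $E\|S\|_\infty\le(2+v)H$. For $x>H$ we have $\psi(x)\ge xHN$, and hence $E|W_{t,j}|\le v/(HN)$. Summing over $t$ and $j$ shows that $E\|\sum_t(W_t-EW_t)\|_\infty\le2nv/H\le2vH$.
\end{proof}

\begin{lemma}
Under Conditions 1 and 4, $E\Delta=O\{(n^{-1}\log p)^{1/2}\}$. In particular, (\ref{eq:delta}) holds.
\end{lemma}

\begin{proof}
We apply Lemma 1 with $N=p^2$. Under Condition 4(i) take $g(x)=(q-2)\log(1+x)$. Then $\psi(x)\le(1+x)^q$, and $g(H)\ge\frac12(q-2)\log n\ge L$ for large $n$. Under Condition 4(ii) take $g(x)=\lambda_0x^\alpha/2$. Then $\psi(x)$ is at most a constant times $\exp(\lambda_0x^\alpha)$, and
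\[
g(H)/L=\tfrac12\lambda_0\{n^{\alpha/(2-\alpha)}/L\}^{1-\alpha/2}\to\infty .
\]
In either case, as $\psi$ is increasing, there is a constant $v$ such that
\[
E\psi(|\varepsilon_{i,s}\varepsilon_{j,t}|)\le E\psi(\varepsilon_{i,s}^2)+E\psi(\varepsilon_{j,t}^2)\le v
\]
for all $i,j,s,t$. For $l,h\ge0$ define
\[
D_{lh}=\sum_t\{\varepsilon_{t-l}\varepsilon_{t-h}^\T-E(\varepsilon_{t-l}\varepsilon_{t-h}^\T)\}.
\]
If $l=h$ the summands are independent. If $r=|l-h|>0$, the summands at distinct times $t$ and $t'$ share an innovation only when $|t-t'|=r$. Sorting them by the parity of $\lfloor t/r\rfloor$ therefore gives two groups, each consisting of independent matrices. By Lemma 1, for large $n$,
\begin{equation}\label{eq:lag}
\sup_{l,h}E\|D_{lh}\|_{\max}\le2(2+3v)H .
\end{equation}

Now $y_t=\sum_{l\ge0}\Phi_l\varepsilon_{t-l}$, where $\Phi_l$ is the upper left $p\times p$ block of $\wt A^l$. Set $\Phi_l=0$ for $l<0$. The recursion $\Phi_l=A_1\Phi_{l-1}+\cdots+A_d\Phi_{l-d}$ for $l\ge1$, with $\Phi_0=I_p$, shows that the $(i,j)$ entry of $\Phi_l$ vanishes when $|i-j|>lk_0$. So $\|\Phi_l\|_\infty\le(2lk_0+1)C\delta^l$ by Condition 1. It follows that $z_t=\sum_{l\ge0}B_l\varepsilon_{t-l}$ with $\sum_l\|B_l\|_\infty=O(1)$, where $B_l$ stacks the blocks $I(l=0)I_p,\Phi_{l-1},\ldots,\Phi_{l-d}$. This series converges absolutely in mean square, so it may be multiplied out, giving
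\[
m\Delta=\Big\|\sum_{l,h\ge0}B_lD_{lh}B_h^\T\Big\|_{\max}\le\sum_{l,h\ge0}\|B_l\|_\infty\|B_h\|_\infty\|D_{lh}\|_{\max}.
\]
Taking expectations and using (\ref{eq:lag}), we obtain $E\Delta=O(H/m)$, as required.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Bakhshizadeh, M., Maleki, A. and de la Pe\~na, V. H. (2020). Sharp concentration results for heavy-tailed distributions. arXiv:2003.13819.

\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

\item B\"uhlmann, P. and van de Geer, S. (2011). {\it Statistics for High-Dimensional Data}. Springer.

\item Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. {\it Theory Probab. Appl.} {\bf 16}, 643--660.

\item Gao, Z., Ma, Y., Wang, H. and Yao, Q. (2019). Banded spatio-temporal autoregressions. {\it J. Econometrics} {\bf 208}, 211--230. arXiv:1803.01699.

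\item Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. {\it Biometrika} {\bf 103}, 889--903. Statements and numbering refer to arXiv:1502.07831.

\item Halder, S. and Michailidis, G. (2022). Optimal sparse estimation of high dimensional heavy-tailed time series. arXiv:2209.08771.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Am. Statist. Assoc.} {\bf 58}, 13--30.

\item Hu, Z. et al.\ (2022). Neighborhood VAR: efficient estimation of multivariate timeseries with neighborhood information. arXiv:2209.08421.

\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. {\it Random Structures Algorithms} {\bf 24}, 234--248.

\item Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. {\it Statist. Sinica} {\bf 23}, 1257--1272.

\item Mendes, E. F. and Lopes, F. (2023). Concentration inequalities for high-dimensional linear processes with dependent innovations. arXiv:2307.12395.

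\item Nagaev, S. V. (1979). Large deviations of sums of independent random variables. {\it Ann. Probab.} {\bf 7}, 745--789.

\item Wang, H., Li, B. and Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. {\it J. R. Statist. Soc.} B {\bf 71}, 671--683.

\item Zheng, Y. and Cheng, G. (2021). Finite-time analysis of vector autoregressive models under linear restrictions. {\it Biometrika} {\bf 108}, 469--489. arXiv:1811.10197.

\end{list}

\end{document}
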